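# Every Martin-Löf Random Sequence Is Learned by Some Optimal Semimeasure, but at No Guaranteed Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hutter and Muchnik found a Martin-Löf random sequence on which some optimal c.e. semimeasure fails to converge to the true probabilities. Kusum extended this failure to all left c.e. random sequences and to a difference random sequence. We ask whether such results can be strengthened so that one random sequence defeats *all* optimal semimeasures.

For convergence itself, they cannot. Given a computable measure $\mu$ and a bound on randomness deficiency, we construct an optimal c.e. semimeasure whose predictions converge to those of $\mu$, on-sequence and off-sequence, along every sequence obeying the bound. It depends on $\mu$ and on the bound, and is in general not a universal mixture. The construction also shows that a sequence is Martin-Löf random exactly when some optimal c.e. supermartingale converges along it.

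For the speed of convergence under the uniform measure, one sequence does defeat them all. For every positive $g(n)=o(n)$, there is a weakly 2-random sequence along which all c.e. supermartingales converge, but on which the cumulative squared error of every optimal c.e. semimeasure exceeds $g(n)$ infinitely often. This matches the $o(n)$ upper bound for such sequences.

## 1 Introduction

### 1.1 Outline

Solomonoff's convergence theorem [11] needs only one property of a predictor: that it dominate every c.e. semimeasure. Any predictor that is optimal in this sense learns a computable source with probability one. For individual random sequences, the known guarantees are much more delicate.

Kusum [5] studies how random a sequence must be for all optimal predictors to succeed on it. Under the uniform measure, difference randomness is not enough. Strong density (SD) randomness, which requires every c.e. supermartingale to converge, gives on-sequence convergence. Computable randomness relative to the halting problem gives the stronger guarantee of a finite total error.

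The negative results in [5] first fix a sequence and then spoil an optimal predictor by adding a semimeasure that oscillates along it. This leaves open whether some random sequences are hard to learn however the optimal predictor is chosen. We prove two theorems that settle this.

* **No Martin-Löf random sequence defeats all optimal semimeasures** (Theorem 3.1.1). For each computable measure and each deficiency bound, one optimal c.e. semimeasure converges on all sequences within that bound.
* **An SD random sequence can make all optimal semimeasures arbitrarily slow** (Theorem 4.1.1). Under the uniform measure, given any sublinear bound, there is an SD random sequence on which every one of them exceeds that bound on cumulative error infinitely often.

The rest of this section fixes notation, and Section 2 reviews earlier work. Sections 3 and 4 prove the two theorems and can be read independently. Section 5 lists some remaining questions.

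### 1.2 Preliminaries

We work with binary strings and with sequences in $\{0,1\}^\infty$. The empty string is $\epsilon$, the first $n$ bits of $\alpha$ are $\alpha_{1:n}$, the prefix relation is $\preceq$, and $[\sigma]$ is the set of sequences extending $\sigma$. The uniform measure is $\lambda$, and $\lambda(\mathcal C\mid\sigma)=\lambda(\mathcal C\cap[\sigma])/\lambda(\sigma)$. A real-valued function is *c.e.* if it is the limit of a computable nondecreasing sequence of rational-valued functions. For background, see [1].

**Definition 1.2.1.** *A semimeasure is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. A c.e. semimeasure $M$ is optimal if, for every c.e. semimeasure $\nu$, there is a $c>0$ with $M\ge c\nu$.*

Optimal semimeasures are everywhere positive. For a bit $x$, the prediction of $M$ and its normalization are

$$M(x\mid\sigma)=\frac{M(\sigma x)}{M(\sigma)},\qquad \widehat M(x\mid\sigma)=\frac{M(\sigma x)}{M(\sigma0)+M(\sigma1)}\ \ge\ M(x\mid\sigma).$$

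If $\mu$ is a probability measure and $\nu$ a semimeasure, then $\nu/\mu$ is a $\mu$-supermartingale. We call it c.e., or optimal, when $\nu$ is. Fix an optimal c.e. semimeasure $\xi$ throughout.

**Theorem 1.2.2. (Levin [7])** *Let $\mu$ be a computable probability measure. A sequence $\alpha$ is $\mu$-Martin-Löf random if and only if there is a $C$ such that*

$$\xi(\alpha_{1:n})\le C\mu(\alpha_{1:n})\quad\text{for all }n. \tag{1}$$

We call such a $C$ a *deficiency bound* for $\alpha$.

**Definition 1.2.3.** *With respect to $\lambda$, a sequence is:*

1. *SD random if every c.e. supermartingale has a finite limit along it [5];*
2. *weakly 2-random if it lies in no null $\Pi^0_2$ class;*
3. *2-computably random if every nonnegative $\varnothing'$-computable martingale is bounded along it.*

## 2 Known Results on Individual Sequences

### 2.1 Failure of Convergence

We say that $M$ converges to $\mu$ along $\alpha$ *on-sequence* and *off-sequence*, respectively, when

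$$\frac{M(\alpha_{n+1}\mid\alpha_{1:n})}{\mu(\alpha_{n+1}\mid\alpha_{1:n})}\to1
\qquad\text{and}\qquad
\sum_{x\in\{0,1\}}\big|M(x\mid\alpha_{1:n})-\mu(x\mid\alpha_{1:n})\big|\to0 .$$

Hutter and Muchnik [2] showed that on-sequence convergence fails for some optimal $M$ and some $\lambda$-Martin-Löf random sequence. Lattimore and Hutter [6] showed that such a sequence exists for each *universal mixture*, that is, each effective mixture of all c.e. semimeasures with positive weights. Kusum enlarged the supply of bad sequences.

**Theorem 2.1.1. (Kusum [5, Theorems 5.1.2 and 7.3.2])** *For every left c.e. $\lambda$-Martin-Löf random sequence, some optimal c.e. semimeasure fails to converge to $\lambda$ on-sequence along it. The same holds for some $\lambda$-difference random sequence.*

Hutter and Muchnik also built a c.e. semimeasure that converges on all Martin-Löf random sequences of all computable measures [2, Theorem 11]. That semimeasure is not optimal. Our construction keeps optimality, and in exchange depends on the measure and a deficiency bound.

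### 2.2 Convergence and Finite Total Error

Convergence of all c.e. martingales characterizes density randomness, by a theorem of Andrews, Cai, Diamondstone, Lempp and Miller presented in [9]. SD randomness is the counterpart for supermartingales. On an SD random sequence, $M/\lambda$ has a positive finite limit for every optimal $M$, so on-sequence convergence follows.

A stronger guarantee concerns the Hellinger distances

$$h_i=\sum_{x\in\{0,1\}}\Big(\sqrt{M(x\mid\alpha_{1:i-1})}-\sqrt{1/2}\Big)^2 .$$

Adapting a construction of Miyabe [8] (compare [2, Lemma 4]), Kusum shows that

$$S(\alpha_{1:n})=\sqrt{\frac{M(\alpha_{1:n})}{\lambda(\alpha_{1:n})}}\ \exp\Big(\frac12\sum_{i\le n}h_i\Big) \tag{2}$$

is a limit computable supermartingale. It follows that $\sum_i h_i<\infty$ on every 2-computably random sequence [5, Sections 5.2 and 6.1]. Kusum also notes that 2-computable randomness implies SD randomness, and asks for a separation of the two [5, Sections 6.2 and 8.2].

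## 3 Convergence in the Martin-Löf Sense

### 3.1 A Positive Result

**Theorem 3.1.1.** *Let $\mu$ be a computable probability measure and let $C>0$. There is an optimal c.e. semimeasure $M$ such that, for every $\alpha$ satisfying (1):*

1. *$M(\alpha_{1:n})/\mu(\alpha_{1:n})$ converges to a positive finite limit;*
2. *$M$ converges to $\mu$ along $\alpha$, both on-sequence and off-sequence.*

The idea is to start from $(1-f)\mu$, where $f$ is computable and increases along each sequence. We take the least superadditive function lying above both this and a small multiple of $\xi$. In optimal stopping, such a majorant is known as a Snell envelope [10].

Wherever $f$ increases, mass is released, and this mass can be used to dominate $\xi$ further along the tree. Whenever we see the envelope exceed $(1-f)\mu$ at a string, we increase $f$ on all sufficiently long extensions of that string. The excess must then vanish along any sequence on which $f$ stays small. The work lies in showing that $f$ stays small with high probability.

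### 3.2 The Construction

Fix a rational $\delta\in(0,1)$ and put $\zeta=\delta\xi$. We will define a computable $f:\{0,1\}^*\to\mathbb Q\cap[0,1]$ with

$$f(\epsilon)=0,\qquad f(\sigma0)=f(\sigma1)\ge f(\sigma).$$

Given such an $f$, let

$$G(\sigma)=\max\{\zeta(\sigma),\,(1-f(\sigma))\mu(\sigma)\},\qquad N(\sigma)=\sup_A\sum_{\tau\in A}G(\tau),$$

where $A$ ranges over finite prefix-free sets of strings $\tau\succeq\sigma$. Such a set either equals $\{\sigma\}$ or splits between $\sigma0$ and $\sigma1$. Hence

$$N(\sigma)=\max\{G(\sigma),\,N(\sigma0)+N(\sigma1)\}. \tag{3}$$

The function $\zeta+(1-f)\mu$ is superadditive and is at least $G$, so

$$G\le N\le\zeta+(1-f)\mu. \tag{4}$$

It follows that $M=N/2$ is a c.e. semimeasure. It is optimal because $N\ge\delta\xi$. When $\mu(\sigma)>0$, define the *excess*

$$W(\sigma)=\frac{N(\sigma)}{\mu(\sigma)}-(1-f(\sigma)).$$

By (4), $0\le W\le\zeta/\mu$.

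To define $f$, fix computable rational approximations $0\le\zeta^t\nearrow\zeta$, $\ 0\le\mu^t_-\nearrow\mu$ and $0<\mu^t_+\searrow\mu$. Suppose that $f$ is defined on all strings of length at most $t$. For $|\sigma|\le t$, compute $N^t(\sigma)$ in the same way as $N(\sigma)$, using $\zeta^t$, $\mu^t_-$, and only strings of length at most $t$. Put

$$W^t(\sigma)=\max\Big\{0,\ \frac{N^t(\sigma)}{\mu^t_+(\sigma)}-(1-f(\sigma))\Big\}.$$

For $|\sigma|=t$, set

$$f(\sigma0)=f(\sigma1)=\min\Big\{1,\ \max_{\rho\preceq\sigma}\big(f(\rho)+W^t(\rho)^2\big)\Big\}. \tag{5}$$

This recursion defines a computable $f$ of the required form. Whenever $\mu(\sigma)>0$, we have $W^t(\sigma)\nearrow W(\sigma)$.

Finally, let

$$\mathcal P_\delta=\Big\{\alpha:\ \zeta(\alpha_{1:n})\le\tfrac12\mu(\alpha_{1:n})\text{ and }f(\alpha_{1:n})\le\tfrac12\text{ for all }n\Big\}.$$

This is a $\Pi^0_1$ class, uniformly in $\delta$. Since $\zeta>0$, the prefixes of its members have positive $\mu$-measure. Along a given $\alpha$, we abbreviate $f_n=f(\alpha_{1:n})$ and $W_n=W(\alpha_{1:n})$.

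**Lemma 3.2.1.** *Both conclusions of Theorem 3.1.1 hold for $M$ along every $\alpha\in\mathcal P_\delta$.*

*Proof.* The sequence $f_n$ increases to a limit $f_\infty\le1/2$. So the truncation in (5) never applies along $\alpha$, and $f_{t+1}\ge f_n+W^t(\alpha_{1:n})^2$ for all $t\ge n$. Letting $t\to\infty$ gives

$$W_n^2\le f_\infty-f_n\longrightarrow0 .$$

Thus $N(\alpha_{1:n})/\mu(\alpha_{1:n})\to1-f_\infty\ge1/2$. This proves the first conclusion, and on-sequence convergence follows by taking ratios of consecutive terms.

For either bit $x$, (4) gives

$$M(x\mid\alpha_{1:n})\ge q_n\,\mu(x\mid\alpha_{1:n}),\qquad\text{where } q_n=\frac{1-f_{n+1}}{1-f_n+W_n}\le1 .$$

The two predictions of $M$ sum to at most one. Therefore

$$\sum_x|M(x\mid\alpha_{1:n})-\mu(x\mid\alpha_{1:n})|\le2(1-q_n)\longrightarrow0. \qquad\square$$

### 3.3 The Measure of the Good Class

**Lemma 3.3.1.** $\mu(\mathcal P_\delta)\ge1-6\delta$.

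*Proof.* Let $\alpha$ be distributed according to $\mu$, and put

$$R_n=\frac{\zeta(\alpha_{1:n})}{\mu(\alpha_{1:n})},\qquad Y_n=R_n-W_n\ge0,\qquad \Delta_n=f_{n+1}-f_n .$$

Then $(R_n)$ is a nonnegative supermartingale with $R_0\le\delta$, and $\Delta_n$ is determined by $\alpha_{1:n}$. Fix a horizon $m$. Let $T$ be the least $n\le m$ with $R_n>1/2$ or $f_n>1/2$, and let $T=m$ if there is none. We show that $\mathbb E f_T\le2\delta$.

*Step 1: growth of $f$ where the excess is positive.* We claim that, on the event $n<T$,

$$\mathbb E[Y_{n+1}\mid\alpha_{1:n}]\le Y_n-\Delta_n\mathbf 1[W_n>0]. \tag{6}$$

If $W_n=0$, this follows from $Y_{n+1}\le R_{n+1}$ and $Y_n=R_n$.

Suppose $W_n>0$, and write $\sigma=\alpha_{1:n}$. Since $n<T$, we have $G(\sigma)=(1-f(\sigma))\mu(\sigma)<N(\sigma)$. So $N(\sigma)=N(\sigma0)+N(\sigma1)$ by (3). The function $y=\zeta+(1-f)\mu-N$, which is nonnegative by (4), therefore satisfies

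$$y(\sigma0)+y(\sigma1)\le y(\sigma)-\Delta_n\mu(\sigma).$$

Since $Y=y/\mu$, dividing by $\mu(\sigma)$ gives (6). If a child of $\sigma$ is $\mu$-null, its term is omitted from the expectation, which only decreases the left side.

Summing (6), we obtain

$$\mathbb E\sum_{n<T}\Delta_n\mathbf 1[W_n>0]\le Y_0\le\delta. \tag{7}$$

*Step 2: growth of $f$ where the excess is zero.* An *excursion* is a maximal interval $I$ of times $n<T$ on which $W_n>0$. Its *height* is $H_I=\max_{n\in I}W_n$, which is at most $1/2$.

Suppose $n<T$, $W_n=0$ and $\Delta_n>0$. By (5), there is a $k\le n$ with $f_{n+1}\le f_k+W_k^2$. Since $f_k\le f_n<f_{n+1}$, we have $W_k>0$. So $k$ lies in an excursion $I$ whose last element $j$ is less than $n$. As $f_k\le f_j\le f_n$,

$$[f_n,f_{n+1}]\subseteq[f_j,\ f_j+H_I^2].$$

The intervals $[f_n,f_{n+1}]$ have disjoint interiors, and hence

$$\sum_{n<T}\Delta_n\mathbf 1[W_n=0]\le\sum_IH_I^2. \tag{8}$$

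*Step 3: the heights of the excursions.* We use a version of Doob's upcrossing argument. For $u>0$, let $U(u)$ be the number of excursions of height greater than $u$. Set $Z_n=1$ if $n$ lies in an excursion in which $W$ has exceeded $u$ at or before time $n$. Otherwise set $Z_n=0$. Then $Z_n$ is determined by $\alpha_{1:n}$.

Each excursion is followed by a time at which $W=0$, or by time $T$. Thus

$$u\,U(u)\le W_T+\sum_{n<T}Z_n(W_n-W_{n+1}).$$

Now $W=R-Y$, and both $R$ and $Y$ are supermartingales up to time $T$. Therefore

$$\mathbb E\sum_{n<T}Z_n(W_n-W_{n+1})\le\mathbb E\sum_{n<T}Z_n(R_n-R_{n+1})\le R_0-\mathbb ER_T .$$

Since $W_T\le R_T$, we conclude that $u\,\mathbb EU(u)\le\delta$. Consequently,

$$\mathbb E\sum_IH_I^2=\int_0^{1/2}2u\,\mathbb EU(u)\,du\le\delta. \tag{9}$$

Together, (7), (8) and (9) give $\mathbb Ef_T\le2\delta$. We also have $\mathbb ER_T\le\delta$. By Markov's inequality, the probability that $f_T>1/2$ or $R_T>1/2$ is at most $6\delta$. Letting $m\to\infty$ proves the lemma. $\square$

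*Proof of Theorem 3.1.1.* For $k\ge1$, let $\mathcal U_k$ be the complement of $\mathcal P_{4^{-k}}$. By Lemma 3.3.1,

$$\nu(\sigma)=\frac16\sum_{k\ge1}2^k\mu(\mathcal U_k\cap[\sigma])$$

is a c.e. semimeasure, so $\xi\ge c\nu$ for some $c>0$. Choose $k$ with $c2^k/6>C$.

If $\alpha\in\mathcal U_k$, then $[\sigma]\subseteq\mathcal U_k$ for some prefix $\sigma$ of $\alpha$, and $\xi(\sigma)>C\mu(\sigma)$. So every sequence satisfying (1) lies in $\mathcal P_{4^{-k}}$. Lemma 3.2.1 now applies to the semimeasure built with $\delta=4^{-k}$. $\square$

### 3.4 Consequences

**Corollary 3.4.1.** *Let $\mu$ be a computable probability measure. A sequence is $\mu$-Martin-Löf random if and only if some optimal c.e. $\mu$-supermartingale is defined on all its prefixes and has a finite limit along it.*

*Proof.* One direction follows from Theorems 1.2.2 and 3.1.1. Conversely, if $M$ is optimal and $M/\mu$ is bounded along $\alpha$, then so is $\xi/\mu$. $\square$

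In particular, "some optimal c.e. semimeasure" in Theorem 2.1.1 cannot be changed to "every optimal c.e. semimeasure" for any Martin-Löf random sequence, even Chaitin's $\Omega$.

**Remark.** The semimeasure in Theorem 3.1.1 cannot in general be a universal mixture. By [12], it then cannot be the prior of a universal monotone machine either. The reason is that a mixture inherits the mass lost by each of its components (compare [6]).

Indeed, [2, Lemma 9] gives a $\lambda$-Martin-Löf random $\beta$ and a c.e. supermartingale $r\le1$ that equals $1$ on all prefixes of $\beta$ of even length and $1/2$ on infinitely many of odd length. If a mixture $M$ gives weight $w>0$ to $r\lambda$, then

$$M(\sigma)-M(\sigma0)-M(\sigma1)\ge w\lambda(\sigma)/4$$

for infinitely many prefixes $\sigma$ of $\beta$. Since $M/\lambda$ is bounded along $\beta$, off-sequence convergence fails.

## 4 A Lower Bound for All Optimal Semimeasures

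### 4.1 A Negative Result for SD Randomness

In this section the true measure is $\lambda$. Define

$$E_n(M,\alpha)=\sum_{i\le n}\Big(\max\Big\{0,\ \tfrac12-\widehat M(\alpha_i\mid\alpha_{1:i-1})\Big\}\Big)^2 .$$

This counts only the occasions on which the observed bit is underestimated even after normalization. It is therefore a lower bound on the cumulative squared error of both $M$ and $\widehat M$, on-sequence or off-sequence. Since $(\sqrt{1/2}-\sqrt p)^2\ge\frac12(\frac12-p)^2$ for $0\le p\le\frac12$, we also have

$$\sum_{i\le n}h_i\ge\tfrac12E_n(M,\alpha). \tag{10}$$

If $\alpha$ is SD random and $M$ is optimal, on-sequence convergence gives $E_n(M,\alpha)=o(n)$. No better bound holds, even if $M$ is chosen after $\alpha$.

**Theorem 4.1.1.** *Let $g:\mathbb N\to(0,\infty)$ be any function with $g(n)/n\to0$. There is a sequence $\alpha$, SD random and weakly 2-random with respect to $\lambda$, such that for every optimal c.e. semimeasure $M$,*

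$$\limsup_n\frac{E_n(M,\alpha)}{g(n)}=\infty .$$

Call position $i$ of a string $\tau$ a *$\gamma$-error* of $M$ if $\widehat M(\tau_i\mid\tau_{1:i-1})\le\frac12-\gamma$. The main step is the following.

**Proposition 4.1.2.** *Let $M$ be an optimal c.e. semimeasure and $\mathcal F$ a $\Pi^0_1$ class with $\lambda(\mathcal F)>0$. There is a $\gamma>0$ for which there are arbitrarily long strings $\tau$ such that $[\tau]$ meets $\mathcal F$ and at least $\gamma|\tau|$ positions of $\tau$ are $\gamma$-errors of $M$.*

So for $\mu=\lambda$, the convergence in Theorem 3.1.1 cannot be made uniform on any $\Pi^0_1$ class of positive measure, even after averaging over time.

### 4.2 The Sweeping Lemma

Fix an optimal c.e. semimeasure $M$. Put $d=M/\lambda$, with computable rational approximations $d_s\nearrow d$. Fix also a $\Pi^0_1$ class $\mathcal F$ and an integer $K\ge1$ such that $d(\sigma)\le K$ whenever $[\sigma]$ meets $\mathcal F$. Write the complement of $\mathcal F$ as an increasing computable union $\mathcal V=\bigcup_s\mathcal V_s$ of clopen sets, and put $\mathcal V_\infty=\mathcal V$.

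**Lemma 4.2.1.** *For each rational $\delta>0$ there is a $\gamma>0$ with the following property. For each string $\rho$ there is a function $w\ge0$, c.e. uniformly in $\delta$ and $\rho$ and supported on extensions of $\rho$, such that:*

1. *$\sum_\tau w(\tau)\le\delta\lambda(\rho)$;*
2. *if $M\ge w$ and $\lambda(\mathcal V\mid\rho)\le1/4$, then there is a $\tau\succeq\rho$ such that $[\tau]$ meets $\mathcal F$ and at least $\gamma|\tau|$ positions of $\tau$ are $\gamma$-errors of $M$.*

We sweep through the tree from left to right, raising $d$ by a small amount $\theta$ behind us. To avoid errors at the moving front, $M$ must raise $d$ by nearly $\theta$ ahead of us as well. When it does, we supply the small remainder and skip that part of the tree. Avoiding errors thus makes our sweep very cheap, and repeated sweeps would push $d(\rho)$ above $K$.

Errors at the boundary of a left cut go back to Hutter and Muchnik [2]. Spending weight in response to the approximations of a universal object is in the spirit of Kučera and Slaman [4].

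*Proof.* Choose integers $J\ge96K/\delta$ and $\ell$ with $2^\ell\ge4J$, and set

$$\theta=\frac{8K}{J},\qquad \eta=\frac{\delta}{4J},\qquad \gamma=\min\Big\{\frac{\eta}{8K},\ \frac1{48J}\Big\}.$$

These do not depend on $\rho$. Choose an even integer

$$L\ge\max\big\{\ell,\ |\rho|,\ J\big(96+512(8K)^2/\eta^2\big)\big\}.$$

For $0\le r\le J$, let $m_r=|\rho|+(J-r)(L+\ell)$. All strings below extend $\rho$.

The construction has rounds $r=1,\dots,J$, each starting only when the previous one has ended. If round $r$ ends, it produces a rational-valued function $c_r$ on the strings of length $m_r$, with $0\le c_r\le r\theta$. We start with $c_0=0$ and $w=0$.

*Setting up round $r$.* Call the strings of length $m_r$ *blocks* and those of length $m_r+L$ *cells*. For $m_r\le|\sigma|\le m_r+L$, let $\sigma^*$ be $\sigma$ padded with zeros to length $m_{r-1}$. Note that $(\sigma0)^*=\sigma^*$ when $|\sigma|<m_r+L$.

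For $|\tau|=m_{r-1}$, put $B(\tau)=0$ if $\tau$ ends in $0^\ell$, and $B(\tau)=c_{r-1}(\tau)$ otherwise. Extend $B$ to shorter strings by $B(\sigma)=(B(\sigma0)+B(\sigma1))/2$. Then $B$ is a martingale with values in $[0,8K]$.

A string $\sigma$ is *useful* for a cell $\kappa$ if

$$|\sigma|\ge m_r,\qquad \sigma10\preceq\kappa,\qquad |B(\sigma0)-B(\sigma1)|\le\eta/2 .$$

A cell is *typical* if at least $L/16$ strings are useful for it.

In each block, the fraction of atypical cells is at most $1/J$. To see this, choose a cell of the block uniformly and split its last $L$ bits into pairs.

* The number of pairs equal to $10$ has mean $L/8$ and variance $3L/32$. By Chebyshev's inequality, it is below $3L/32$ with probability at most $96/L$.
* The squared increments of $B$ along these $L$ bits have expected sum at most $(8K)^2$. Each prefix $\sigma$ with $|B(\sigma0)-B(\sigma1)|>\eta/2$ contributes more than $\eta^2/16$. So there are more than $L/32$ such prefixes with probability at most $512(8K)^2/(\eta^2L)$.

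Outside these two events the cell is typical, and their probabilities sum to at most $1/J$.

*Running round $r$.* Let $s_r$ be the stage at which the round starts. A block $\pi$ is *active* if $\lambda(\mathcal V_{s_r}\mid\pi)\le1/2$. Initially no cell has been *passed*.

At each stage $s\ge s_r$, consider each active block that has an unpassed cell. Let $\kappa$ be its leftmost unpassed cell, and perform the first applicable action.

* **Pay.** If $\kappa$ is atypical or $[\kappa]\subseteq\mathcal V_s$, add $\theta\lambda(\kappa)$ to $w(\kappa^*)$ and pass $\kappa$.
* **Skip.** If some $\sigma$ useful for $\kappa$ satisfies $d_s(\sigma1)>B(\sigma1)+\theta-\eta$, take the shortest such $\sigma$. Add $\eta\lambda(\sigma1)$ to $w(\sigma^*)$ and pass all cells extending $\sigma$.
* **Wait.** Otherwise, do nothing.

The passed cells of a block always form a lexicographic initial segment. The round ends when every cell of every active block has been passed, and $s_{r+1}$ is then the next stage. We set $c_r(\pi)=B(\pi)+\theta$ for active blocks and $c_r(\pi)=B(\pi)$ for the others. If the round never ends, put $s_{r+1}=\infty$.

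The construction is effective and does not depend on the hypotheses in part 2.

*Proof of part 1.* We measure costs in units of $\lambda(\rho)$. A skip at $\sigma$ adds weight $2\eta\lambda(\sigma11)$, and it passes all cells extending $\sigma11$ for the first time in the round. So skips cost at most $2\eta$ per round, and at most $\delta/2$ in total. Payments for atypical cells cost at most $\theta/J$ per round, and at most $\theta$ in total.

Let $\mathcal D_r$ be the union of the cells paid for in round $r$ because they were covered by $\mathcal V$. The same point may lie in several $\mathcal D_r$, but we claim that

$$\sum_r\lambda(\mathcal D_r\mid\rho)\le5. \tag{11}$$

Let $\psi(z)=\max\{0,2z-1\}$, and let $\Phi(s,m)\in[0,1]$ be the average of $\psi(\lambda(\mathcal V_s\mid\tau))$ over the strings $\tau\succeq\rho$ of length $m$. For each round that starts,

$$\lambda(\mathcal D_r\mid\rho)\le\Phi(s_{r+1},m_{r-1})-\Phi(s_r,m_r).$$

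Indeed, an active block contributes nothing to the subtracted term, while each string of length $m_{r-1}$ inside $\mathcal D_r$ has $\psi$-value $1$ in the first term. An inactive block contributes at least as much to the first term as to the second, because $\psi$ is nondecreasing and convex.

Let $r_0$ be the last round to start, and put $v(s)=\lambda(\mathcal V_s\mid\rho)$. Since $\psi$ is 2-Lipschitz, summing and regrouping gives

$$\sum_{r\le r_0}\lambda(\mathcal D_r\mid\rho)\le1+\sum_{r<r_0}\big(\Phi(s_{r+2},m_r)-\Phi(s_r,m_r)\big)\le1+2\sum_{r<r_0}\big(v(s_{r+2})-v(s_r)\big)\le5 .$$

This proves (11). The total cost is at most $\delta/2+6\theta\le\delta$.

*Proof of part 2.* Assume that $M\ge w$ and $\lambda(\mathcal V\mid\rho)\le1/4$. We first show by induction that $c_r\le d$ for every round that ends.

Consider a round $r$ that starts, and suppose that $c_{r-1}\le d$. Within an active block, call a string of length at most $m_r+L$ *complete* if all cells extending it have been passed. Call it *maximal* if it is complete and is either the block itself or has an incomplete parent. We claim that, at all times, every maximal $\sigma$ satisfies

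$$M(\sigma)-M(\sigma^*)+w_{\mathrm{now}}(\sigma^*)\ge(B(\sigma)+\theta)\lambda(\sigma), \tag{12}$$

where $w_{\mathrm{now}}$ is the weight assigned so far.

Once (12) holds for a string, it continues to hold. Since $M\ge w$, it implies

$$d(\sigma)\ge B(\sigma)+\theta. \tag{13}$$

Moreover, the left side of (12) for $\sigma$ is at least the left side for $\sigma0$ plus $M(\sigma1)$. So if both children of $\sigma$ satisfy (12), then so does $\sigma$. We now check the two actions.

* After a payment, $\kappa$ satisfies (12). The extensions $\tau\ne\kappa^*$ of $\kappa$ of length $m_{r-1}$ give $M(\kappa)-M(\kappa^*)\ge\sum_\tau c_{r-1}(\tau)\lambda(\tau)=B(\kappa)\lambda(\kappa)$. The new weight supplies $\theta\lambda(\kappa)$.
* After a skip at $\sigma$, the string $\sigma$ satisfies (12). Its child $\sigma0$ was maximal beforehand, and $M(\sigma1)\ge(B(\sigma1)+\theta-\eta)\lambda(\sigma1)$. The new weight supplies the missing $\eta\lambda(\sigma1)$.

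In either case, the new maximal string is reached from $\kappa$ or $\sigma$ by zero or more merges with a left sibling that was previously maximal. This proves the claim. If the round ends, $c_r\le d$ follows from (13) on active blocks, and from the supermartingale inequality on the others.

Next, not all rounds can end. By Markov's inequality, at least half of the blocks in each round are active. Passing from $c_{r-1}$ to $B$ lowers the average by at most $J\theta2^{-\ell}\le\theta/4$. So the average of $c_r$ exceeds that of $c_{r-1}$ by at least $\theta/4$. If all $J$ rounds ended, we would have

$$d(\rho)\ge c_J(\rho)\ge J\theta/4=2K .$$

This is impossible, because $[\rho]$ meets $\mathcal F$.

Hence, in some round and some active block, we wait forever at a cell $\kappa$. This cell is typical, and $[\kappa]$ meets $\mathcal F$ by compactness. Let $\sigma$ be useful for $\kappa$. Since we never skip, $d(\sigma1)\le B(\sigma1)+\theta-\eta$. Since $\sigma0$ is maximal, $d(\sigma0)\ge B(\sigma0)+\theta$. Therefore $d(\sigma0)-d(\sigma1)\ge\eta/2$. Also $d(\sigma0)+d(\sigma1)\le2d(\sigma)\le2K$, and so

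$$\widehat M(1\mid\sigma)=\frac12-\frac{d(\sigma0)-d(\sigma1)}{2\,(d(\sigma0)+d(\sigma1))}\le\frac12-\frac{\eta}{8K}\le\frac12-\gamma .$$

The bit following $\sigma$ in $\kappa$ is $1$, so $\kappa$ has at least $L/16$ positions that are $\gamma$-errors. Finally, $|\kappa|\le m_0\le3JL$, which gives $L/16\ge\gamma|\kappa|$. Take $\tau=\kappa$. $\square$

### 4.3 Errors in Every Effectively Closed Class of Positive Measure

*Proof of Proposition 4.1.2.* The sequences along which $d=M/\lambda$ ever exceeds $K$ form a $\Sigma^0_1$ class of measure at most $1/K$. Removing it for a large $K$, we may assume that $\mathcal F$ is as in Section 4.2. By the Lebesgue density theorem, there is a $\rho_0$ with $\lambda(\mathcal V\mid\rho_0)\le1/8$.

We first find a c.e. prefix-free set $A$ containing arbitrarily long strings $\rho$ with $\lambda(\mathcal V\mid\rho)\le1/4$. In this paragraph, measures are relative to $[\rho_0]$. From stage $i$ on, each index $i\ge1$ holds a clopen subset of $[\rho_0]$ of measure $2^{-i-2}$, chosen disjoint from all sets chosen earlier. When more than a quarter of that set is covered by $\mathcal V_s$, the index discards it and chooses another. The discarded sets have total measure at most $1/2$, and the held sets at most $1/4$, so a new choice is always possible. By disjointness, each index discards only finitely many sets.

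Split each chosen set into finitely many disjoint cylinders, and enumerate their strings into $A$. The last set held by $i$ contributes some $\rho$ with $|\rho|\ge i$ and $\lambda(\mathcal V\mid\rho)\le1/4$, as required.

For $j\ge1$, apply Lemma 4.2.1 with $\delta=4^{-j}$ to every $\rho\in A$, and let $w_j$ be the sum of the resulting weights. Since $A$ is prefix-free, $\sum_\tau w_j(\tau)\le4^{-j}$. Thus

$$\nu(\sigma)=\sum_{j\ge1}2^j\sum_{\tau\succeq\sigma}w_j(\tau)$$

is a c.e. semimeasure, and $M\ge c\nu$ for some $c>0$. Fix $j$ with $c2^j\ge1$. Then $M\ge w_j$, so part 2 of the lemma applies, with the same $\gamma$, to arbitrarily long $\rho\in A$. $\square$

### 4.4 Building the Sequence

We use forcing with $\Pi^0_1$ classes, in the manner of Jockusch and Soare [3].

*Proof of Theorem 4.1.1.* A *condition* is a nonempty $\Pi^0_1$ class containing only $\lambda$-Martin-Löf random sequences. Conditions exist by Theorem 1.2.2. Each has positive measure, since a null $\Pi^0_1$ class has no Martin-Löf random member. We show that any condition $\mathcal Q$ can be shrunk to a condition meeting any one of the following requirements.

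*Large error.* Let $M$ be optimal and let $k\in\mathbb N$. Apply Proposition 4.1.2 to $M$ and $\mathcal Q$. Choose $\tau$ of length $n\ge k$, so long that $\gamma^3n\ge kg(n)$. Every $\alpha$ in the condition $\mathcal Q\cap[\tau]$ satisfies $E_n(M,\alpha)\ge kg(n)$.

*Weak 2-randomness.* Let $\bigcap_k\mathcal U_k$ be a null $\Pi^0_2$ class, where the $\Sigma^0_1$ classes $\mathcal U_k$ are decreasing. Choose $k$ with $\lambda(\mathcal U_k)<\lambda(\mathcal Q)$, and pass to $\mathcal Q\setminus\mathcal U_k$.

*No oscillation.* Let $e=\nu/\lambda$ be a c.e. supermartingale, and let $0<a<b$ be rationals. We find a subcondition on which $\limsup_ne(\alpha_{1:n})\le b$, or one on which $\liminf_ne(\alpha_{1:n})\ge a$. If the $\Pi^0_1$ class

$$\{\alpha\in\mathcal Q:\ e(\alpha_{1:n})\le b\text{ for all }n\ge m\}$$

is nonempty for some $m$, we take it.

Otherwise, for every $\sigma$, the minimal strings $\tau\succeq\sigma$ with $e(\tau)>b$ cover $\mathcal Q\cap[\sigma]$. Superadditivity of $\nu$ then gives $e(\sigma)\ge b\,\lambda(\mathcal Q\mid\sigma)$. By the Lebesgue density theorem, the class

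$$\{\alpha\in\mathcal Q:\ \lambda(\mathcal Q\mid\alpha_{1:n})\ge a/b\text{ for all }n\ge m\}$$

is nonempty for some $m$. It is $\Pi^0_1$, because $\lambda(\mathcal Q\mid\sigma)$ is uniformly approximable from above. Its members satisfy $\liminf_ne(\alpha_{1:n})\ge a$.

There are countably many requirements. Meet them in turn with a decreasing sequence of conditions, and use compactness to choose $\alpha$ in the intersection. Then $\alpha$ is weakly 2-random and satisfies the stated lower bound for every optimal $M$. Every c.e. supermartingale is bounded along $\alpha$, by Martin-Löf randomness, and oscillates across no rational interval. Hence $\alpha$ is SD random. $\square$

**Corollary 4.4.1.** *With respect to $\lambda$, there is an SD random, weakly 2-random sequence on which $\sum_ih_i=\infty$ for every optimal c.e. semimeasure. This sequence is not 2-computably random.*

*Proof.* Take $g=1$ in Theorem 4.1.1 and apply (10). Since $M/\lambda$ is bounded away from zero, the supermartingale $S$ in (2) tends to infinity along this sequence. Define

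$$S'(\epsilon)=S(\epsilon),\qquad S'(\sigma x)=S'(\sigma)+S(\sigma x)-\tfrac12\big(S(\sigma0)+S(\sigma1)\big).$$

Then $S'$ is a $\varnothing'$-computable martingale, and $S'\ge S$ by induction. So $S'$ is unbounded along the sequence. $\square$

## 5 Conclusion

### 5.1 Main Contributions

The two theorems mark limits on both sides of [5]. Its negative results cannot be made independent of the optimal predictor: every sequence that is Martin-Löf random for a computable measure is learned by some optimal c.e. semimeasure. Under the uniform measure, Martin-Löf randomness is therefore convergence of *some* optimal c.e. supermartingale. SD randomness, as observed in [5, Section 8.1], is convergence of *all* of them.

The finite error guarantee for 2-computable randomness cannot be extended to SD randomness under the uniform measure. This remains so if we add weak 2-randomness, normalize the predictions, choose the optimal predictor to suit the sequence, and replace finiteness by any prescribed sublinear bound. As a by-product, Corollary 4.4.1 supplies the separation requested in [5, Section 8.2].

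### 5.2 Open Questions

The semimeasure in Theorem 3.1.1 depends on both $\mu$ and $C$. We do not know whether, for a fixed $C$, one optimal semimeasure can serve all computable measures.

It would also be useful to characterize the $\lambda$-Martin-Löf random sequences on which some optimal semimeasure has a finite Hellinger sum. This class contains the 2-computably random sequences and, by Corollary 4.4.1, omits some SD random ones.
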